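# Crowdsourced Density Estimation Across a Gap: Tight Bounds for Three-Item Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following problem: given two items $x$ and $y$, and further items drawn from an unknown density $p$ on $\mathbb R^d$, estimate $p(x)/p(y)$ to a fixed relative accuracy from noise-free judgements of relative distance. The estimators of Ukkonen, Derakhshan, and Heikinheimo use three kinds of judgement: which of two pairs is more similar, which of two items is closer to an anchor, and which of three items is the outlier. We show that their costs differ sharply when $x$ and $y$ are far apart.

Fix $d$, let $p$ be Lipschitz and bounded below at $x$ and $y$, and let $\|x-y\|\le\Delta$. A constant number of pair judgements suffices. For $d\ge2$, the worst-case number of anchored judgements is $\Theta(\sqrt{\Delta\log\Delta})$, and it is $\Theta(\Delta)$ if they must be chosen in advance. No number of outlier judgements suffices in the worst case. For an equal mixture of two spherical Gaussians of comparable widths, with centres $x$ and $y$ at a suitably normalised distance $\Delta$, the optimal number of outlier judgements is $\exp(\Delta^2/32+O(\Delta))$.

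## Introduction

Density is a natural measure of how common an item is, and relative distance judgements are a natural thing to ask of a crowd. Ukkonen, Derakhshan, and Heikinheimo (2015) connect the two with their "triplet density estimators" TDE1 and TDE2. These use three human intelligence tasks (HITs):

- A **triplet HIT** shows an *anchor* $b$ and two *candidates* $a,a'$, and asks which candidate is closer to $b$.
- An **outlier HIT** shows three items, and asks for the one that does not belong to the closest pair (Heikinheimo and Ukkonen 2013).
- A **pair HIT** shows two pairs of items, and asks which pair is closer together.

TDE1 needs only triplet HITs, both for its embedding (van der Maaten and Weinberger 2012) and for its evaluation. TDE2 is evaluated with outlier HITs, but is constructed with pair HITs, which involve four items. An obvious improvement would be to drop the four-item task. We determine what this costs.

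As an example, take a collection of photographs of birds and of cars, and ask whether a given bird is rarer than a given car. To answer, we must know whether a small neighbourhood of the bird is wider or narrower than one of the car. A pair HIT compares the two widths directly. With three items, a worker who sees two birds and a car will almost always tell us only that birds are not cars.

Most theory for relative distances avoids this situation. Kleindessner and von Luxburg (2014) prove that pair comparisons asymptotically determine a point set up to similarity. Arias-Castro (2017) extends this to triplets on connected open domains, and gives rates with constants that depend on the domain. The density estimator of von Luxburg and Alamgir (2013) integrates local information along paths through the data. Massimino and Davenport (2018) compare adaptive and non-adaptive triplets for locating one point among points whose positions are known.

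The closest earlier observation is Example 2 of Ellenberg and Jain (2019): on the line, triplets do not determine the gap between two distant clusters. We know of no earlier bounds on the cost of density estimation as a function of such a gap.

### Our contributions

We fix the dimension $d$ and the accuracy, assume exact answers, and let the separation $\Delta$ grow. We consider Lipschitz densities that are bounded below at the two items, and equal mixtures of two spherical Gaussians of comparable widths. Both classes are defined precisely below. The optimal worst-case numbers of HITs are as follows.

| Type of HIT | Lipschitz densities | Two Gaussians |
|---|---|---|
| pair | $\Theta(1)$ | $\Theta(1)$ |
| triplet, $d\ge2$ | $\Theta(\sqrt{\Delta\log\Delta})$ | $\Delta^{1/2+o(1)}$ |
| triplet, $d\ge2$, non-adaptive | $\Theta(\Delta)$ | $\Delta^{1+o(1)}$ |
| outlier, any $d$; triplet, $d=1$ | impossible | $\exp(\Delta^2/32+O(\Delta))$ |

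The table rests on three contributions:

1. We prove lower bounds that apply to every estimator. They hold even for deciding which of $p(x)$ and $p(y)$ is larger, when the two differ by a factor of about $2^d$.
2. We give a nonparametric triplet estimator that matches the lower bound for Lipschitz densities, including its logarithmic factor. It needs no embedding and no data between $x$ and $y$.
3. We give an outlier estimator for Gaussian mixtures that attains the exponent $1/32$.

## High-level overview of the arguments

Shrinking one of two distant clusters raises its density, but changes no comparison inside that cluster. All information about the density ratio must therefore come from HITs that mix the clusters.

For triplets this information is *parallax*. Two items of the first cluster may be ordered differently by their distances from two anchors in the second. This has probability of order $1/\Delta$, and the probability is proportional to the width of the second cluster. Exchanging the roles of the clusters gives the ratio of the widths.

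By the birthday paradox, about $\sqrt\Delta$ items contain such an inverted pair. Finding it by sorting costs $\sqrt\Delta\log\Delta$ HITs. It is better to draw more items and sort only those in a thin shell, which costs $\sqrt{\Delta\log\Delta}$. Our main lower bound shows that no strategy does better.

Outlier HITs see no parallax. A mixed triple is informative only if two items of one cluster are farther from each other than one of them is from the other cluster. For Gaussians of equal width, this first happens when the sample reaches a quarter of the way from each centre to the other.

Several ingredients have precedents. Estimating an angle from sign disagreements is the idea behind random hyperplane hashing (Charikar 2002). Keeping only a marked part of the range is familiar from collision search (van Oorschot and Wiener 1999). Our lower bound combines Le Cam's two-point method with revealing binary digits only as comparisons require them, as in the bit-cost analysis of Quicksort (Fill and Janson 2004).

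## Definitions and a simple baseline

### The estimation problem

An *instance* consists of a density $p$ on $\mathbb R^d$ and two points $x,y$. We write $D=\|x-y\|$, and $p(A)$ for the mass of a set $A$. An algorithm receives the items $x,y$ and an unlimited i.i.d. sample from $p$. It never sees coordinates. It issues HITs and receives exact answers in the Euclidean distance. The items of a three-item HIT are distinct, and ties may be broken arbitrarily.

The algorithm may be randomised, and knows the parameters of the class of instances, including $\Delta$. It is *non-adaptive* if it chooses all HITs before seeing any answer. It *succeeds* if it outputs $\log(p(x)/p(y))$ to within $\varepsilon$, where $\varepsilon\in(0,1/2]$ is fixed.

The *cost* of a class is the least $N$ for which some algorithm, using at most $N$ HITs of the given type, succeeds with probability at least $2/3$ on every instance. HITs used for construction and for evaluation both count. We study two classes.

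- $\mathcal L_\Delta$: the density $p$ is $\Lambda$-Lipschitz, $p(x),p(y)\ge1/\Lambda$, and $D\le\Delta$.
- $\mathcal G_\Delta$: $p=\frac12N(x,\sigma_1^2I)+\frac12N(y,\sigma_2^2I)$, where $\sigma_1,\sigma_2\in[\frac12,1]$ and
$$D=\Delta\cdot\frac{3\max(\sigma_1,\sigma_2)+\min(\sigma_1,\sigma_2)}4 .$$

For equal widths, the $\Delta$ of $\mathcal G_\Delta$ is the distance between the centres in standard deviations. We fix any $\Lambda\ge\Lambda_0(d)$, where $\Lambda_0(d)$ is large enough that $\mathcal L_\Delta$ contains $\mathcal G_\Delta$ and the tent instances defined below.

All statements concern sufficiently large $\Delta$. The constants $c,C$ and those in $O(\cdot)$ may depend on $d,\Lambda,\varepsilon$. Those in $O_d(\cdot)$ depend only on $d$. Note that two triplet HITs simulate an outlier HIT, because any two sides of a triangle share a vertex.

### Small balls and pair HITs

A $\Lambda$-Lipschitz density is bounded by a constant. In $\mathcal L_\Delta$ it is also within a factor $1\pm\eta$ of $p(x)$ on the ball of radius $\eta/\Lambda^2$ around $x$. Hence, for each $\rho\le1/(2\Lambda^2)$, there are $k$ and $\rho_->0$, depending only on $\rho,d,\Lambda$, with the following property:

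> With probability at least $0.99$, the item $u$ nearest to $x$ among $k$ fresh items satisfies $\rho_-\le\|u-x\|\le\rho$.

We call the ball with centre $x$ and radius $\|u-x\|$ a *small ball* at $x$. Triplet HITs with anchor $x$ find $u$ and test membership of the ball. Its mass is at least a constant, so constantly many items estimate the mass to any fixed relative accuracy, with probability $0.99$. All of this can be done non-adaptively at a constant extra factor, by asking every question for each of the $k$ possible choices of $u$. The same holds at $y$.

**Proposition 1.** *With pair HITs, the cost of $\mathcal L_\Delta$ is $O(1)$, even non-adaptively.*

*Proof.* Take a small ball at $x$ of radius at most $\eta/\Lambda^2$. Comparing $(y,a)$ with $(x,u)$ tests whether $a$ lies in the ball of the same radius at $y$. The ratio of the two masses is $(1+O_d(\eta))\,p(x)/p(y)$. Estimate both masses, with $\eta$ a small multiple of $\varepsilon$. □

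This is the uniform kernel of TDE1, with one reference pair shared by both items.

## Lower bounds: Rescaling a cluster

### Basic idea

Let $y-x=De_1$. Give each sampled item $i$ an independent fair label, $1$ or $2$, and an independent copy $Z_i$ of a random vector $Z$. Place the item at $x+\sigma_1Z_i$ or $y+\sigma_2Z_i$, according to its label. The items $x$ and $y$ have labels $1$ and $2$, and vector $0$. Let $T_i$ be the first coordinate of $Z_i$.

We couple the two instances $(\sigma_1,\sigma_2)=(\frac12,1)$ and $(1,\frac12)$ by using the same labels, vectors and random seed. We make two choices of $Z$.

- *Tent instances:* $D=\Delta$ and $Z=U+U'$, where $U,U'$ are independent and uniform on $[-\frac12,\frac12]^d$. The density of $Z$ is $\prod_j(1-|z_j|)_+$, and $\|Z\|\le\sqrt d$.
- *Gaussian instances:* $D=7\Delta/8$ and $Z$ is standard normal. Both instances belong to $\mathcal G_\Delta$.

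In either case $\log(p(x)/p(y))=\pm d\log2+o(1)$, with opposite signs in the two instances. An algorithm that gets the sign right with probability $2/3$ in both must see different answers in the two runs with probability at least $1/3$. If it uses $N$ three-item HITs, we may assume by relabelling that it touches only the first $3N$ sampled items.

**Proposition 2.** *Suppose that all items involved have $\|Z_i\|\le R$, where $D>\frac72R$.*

*(a) Every outlier HIT has the same answer in both instances. If $d=1$, so does every triplet HIT.*

*(b) A triplet HIT has the same answer in both instances unless its candidates $i,j$ **collide**, meaning that they have the same label and $|T_i-T_j|\le\delta:=4R^2/D$.*

*Proof.* Rescaling does not affect a HIT whose items share a label. Distances within a label are at most $2R$, and distances between labels are at least $D-\frac32R>2R$. This settles all mixed outlier HITs, and all triplet HITs whose candidates have different labels.

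There remain candidates $a,a'$ with one label and an anchor $b$ with the other. If $d=1$, the anchor lies on a fixed side of both candidates, so the answer depends only on the order of $Z_i,Z_j$. In general, the answer is the sign of
$$\|a-b\|^2-\|a'-b\|^2=\sigma\langle Z_i-Z_j,\ \pm2De_1+\xi\rangle,\qquad\|\xi\|\le4R,$$
where $\sigma$ is the scale of the candidates' cluster, and the sign $\pm$ depends only on the labels. The term with $\xi$ cannot change the answer when $2D|T_i-T_j|>8R^2$. □

### The cost of finding a collision

The birthday bound says that $N$ HITs involve a collision with probability $O(\delta N^2)$. An algorithm must also *find* the colliding pair, and this costs a further logarithm.

**Proposition 3.** *In either tent instance, let $\delta=4d/\Delta$ and $16\le N\le1/\delta$. The probability that some HIT among $N$ adaptively chosen triplet HITs has colliding candidates is*
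$$O_d\!\left(\frac{\delta N^2}{\log N}+\frac1{\sqrt N}\right).$$

*Proof.* See Appendix. □

**Corollary 1.** *All lower bounds in the table hold.*

*Proof.* For the tent instances take $R=\sqrt d$. Proposition 2(a) shows that no number of outlier HITs suffices, nor of triplet HITs when $d=1$. For $N=\lfloor c\sqrt{\Delta\log\Delta}\rfloor$, the bound of Proposition 3 is $O_d(c^2)+o(1)$, which is below $1/3$ for small $c$. A non-adaptive HIT has colliding candidates with probability at most $2\delta$, since $T_i$ has density at most $1$. So $\Omega(\Delta)$ non-adaptive triplet HITs are needed.

For the Gaussian instances we use
$$\Pr[\|Z\|\ge t]\le C(1+t)^de^{-t^2/2}.\tag1$$
If $N\le c\Delta^{-d}e^{\Delta^2/32}$, all $3N$ vectors have norm below $\Delta/4$ with probability above $2/3$. Proposition 2(a) then applies, because $D=\frac72\cdot\frac\Delta4$.

Finally, if $N\le\Delta$, all $3N$ vectors have norm at most $R=2\sqrt{\log\Delta}$ with probability $1-o(1)$. Then $\delta=O(\log\Delta/\Delta)$. A union bound over all pairs of items shows that $\Omega(\sqrt{\Delta/\log\Delta})$ adaptive triplet HITs are needed. A union bound over the HITs gives $\Omega(\Delta/\log\Delta)$ in the non-adaptive case. □

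## Parallax: A matching triplet estimator

### Basic idea

Let $d\ge2$. Take small balls $A$ at $x$ and $B$ at $y$, with unknown radii $r,r'\le\eta/\Lambda^2$. Then
$$\frac{p(x)}{p(y)}=(1+O_d(\eta))\,\frac{p(A)}{p(B)}\left(\frac{r'}r\right)^d.\tag2$$
The masses are easy to estimate, so it remains to find $r'/r$.

Call two items $a,a'\in A$ *inverted* by $b\in B$ if the triplet HITs with anchors $y$ and $b$ choose different candidates. To compute the probability of this, rescale so that $A$ is the unit ball, $x=0$ and $y=-De_1$. Write vectors as $z=(z_1,\bar z)$, and put
$$b=y+D\theta,\qquad \tau(a)=\frac{\|a-y\|^2-D^2}{2D}=a_1+\frac{\|a\|^2}{2D}.$$

**Proposition 4.** *Let $\eta\le\eta_0(d)$, and let $I$ be an interval with $|I|\le4$ and $\max(1/D,\|\theta\|)\le\eta|I|$. If $a,a'$ are independent and uniform in the unit ball, the probability that $\tau(a),\tau(a')\in I$ and that $b$ inverts $a,a'$ is*
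$$\kappa\|\bar\theta\|\int_I(1-s^2)_+^{d-1/2}\,ds+O_d(\sqrt\eta\,\|\theta\|\,|I|),$$
*where $\kappa>0$ depends only on $d$.*

*Proof.* See Appendix. □

On average $\|\bar\theta\|$ is proportional to $r'/D$, a ratio that rescaling does not affect. Counting inversions in $A$ thus measures $r'/D$, and counting them in $B$ measures $r/D$.

### Sorting only a thin shell

Testing independent pairs takes order $\Delta$ HITs to produce one inversion. The adaptive estimator instead proceeds as follows, with $f=1/\log\Delta$.

1. Choose an item $x'\in A$ such that the *shell* $\{a\in A:\|x-y\|\le\|a-y\|\le\|x'-y\|\}$ holds about a fraction $f$ of the mass of $A$.
2. Draw one item $b$ from $B$ and $n=\lceil\sqrt{\Delta\log\Delta}\rceil$ items from $A$. Keep the latter only if they lie in the shell.
3. Sort the kept items by distance from $y$, and again by distance from $b$. Count the inversions.

The shell contains about a fraction $f$ of the items, and also a fraction of order $f$ of the inverted pairs. Sorting costs $O(nf\log n)=O(n)$ HITs on average, while the expected number of inversions is at least of order $n^2f/\Delta\ge1$.

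**Proposition 5.** *Let $d\ge2$. With triplet HITs, the cost of $\mathcal L_\Delta$ is $O(\sqrt{\Delta\log\Delta})$ adaptively and $O(\Delta)$ non-adaptively.*

*Proof.* See Appendix. □

Since $\mathcal G_\Delta\subseteq\mathcal L_\Delta$, these bounds also apply to Gaussians. Together with Corollary 1, this settles the two middle rows of the table.

## Outlier HITs: The exponent for Gaussian mixtures

A sample of $e^{s^2/2}$ items from a Gaussian reaches about $s$ standard deviations in every direction. Suppose that our samples reach $s$ in the first component and $t$ in the second. Call a mixed triple *anomalous* if its outlier is not the lone item from the other component. Up to a constant additive error, an anomalous triple with two items from the first component exists exactly when
$$3\sigma_1s+\sigma_2t>D.$$
The slope of this boundary reveals $\sigma_1/\sigma_2$.

We cannot afford to ask about all triples, so we first isolate the extreme items. For this we use the covering relation of TDE2: the pair $(x,w)$ *covers* $u$ if $u$ is not the outlier of $\{x,u,w\}$. A typical item is covered after a constant number of attempts, while an extreme item survives many.

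**Proposition 6.** *For every $d\ge1$, the cost of $\mathcal G_\Delta$ with outlier HITs is at most $\exp(\Delta^2/32+O(\Delta))$.*

*Proof.* See Appendix. □

The same bound holds for triplet HITs by simulation. With Corollary 1, this completes the table.

## Conclusions

The four-item task in TDE2 cannot be replaced at a cost independent of the separation. On our Lipschitz class, replacing it with outlier HITs makes estimation impossible. In dimension at least two, any method based on triplets, including TDE1, needs order $\sqrt{\Delta\log\Delta}$ HITs in the worst case, and this is attainable. Removing the dependencies between triplet HITs raises the cost to order $\Delta$.

Our results are asymptotic in $\Delta$, and we have run no experiments. They make no prediction for the moderate separations simulated by Ukkonen, Derakhshan, and Heikinheimo (2015). We have not optimised the dependence on $\varepsilon$ or $d$, and our triplet bounds for Gaussians differ by a logarithmic factor. Noisy answers, and the joint cost of calibrating many clusters, remain to be studied.

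## Appendix

### Proof of Proposition 3

*Proof.* Condition on the random seed and the labels. Let $n=3N$ and $W_i=(U_i,U_i')$. The vectors $W_1,\dots,W_n$ are independent and uniform on $[-\frac12,\frac12]^{2d}$. The answer to a HIT is the sign of a polynomial of degree at most two in at most three of them.

**Revealing cubes.** For each sampled item we maintain a dyadic cube $Q_i$ containing $W_i$, initially the whole cube. A *split* of item $i$ reveals which subcube of half the side length contains $W_i$, and replaces $Q_i$ by that subcube.

When the algorithm issues a HIT, we work in rounds. As long as its polynomial takes both signs on the product of the relevant cubes, we split each sampled item of the HIT once, in a fixed order. When this stops, the answer is determined almost surely.

Thus each HIT and each split is determined by the outcomes of earlier splits, which we call the *history*. By induction, given the history, the $W_i$ are independent and uniform on their current cubes.

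**Each HIT causes $O_d(1)$ splits on average.** We use the inequality of Brudnyi and Ganzburg (1973) in the following form. If $P$ has degree at most two and $E\subseteq[0,1]^k$ has positive measure, then
$$\sup_{[0,1]^k}|P|\le(4k/|E|)^2\sup_E|P|.$$

Map the product of the current cubes affinely onto $[0,1]^k$, where $k\le6d$. Normalise the polynomial so that its supremum norm is $1$; the zero polynomial needs no splits. Its gradient is then $O_d(1)$, by equivalence of norms on quadratic polynomials. On any subcube of side $2^{-j}$ where it takes both signs, its absolute value is therefore $O_d(2^{-j})$. By the inequality, these subcubes have total measure $O_d(2^{-j/2})$.

This bounds the conditional probability that more than $j$ rounds are needed. Summing over $j$ and over the HITs, the expected total number of splits is $O_d(N)$.

Put $L=\lfloor\frac14\log_2N\rfloor$, so that $\delta\le2^{-L}$. Call an item *deep* once it has been split $L$ times. Then
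$$\mathrm E[\text{number of deep items}]=O_d(N/\log N).\tag3$$

**Collisions of deep items.** Let $G$ be the event that every interval of length $4\cdot2^{-L}$ contains at most $16n2^{-L}$ of $T_1,\dots,T_n$. There is a fixed family of $O(2^L)$ intervals of length $8\cdot2^{-L}$ such that each interval of the former length meeting $[-1,1]$ lies in one of them. The count in each has mean and variance at most $8n2^{-L}$. Chebyshev's inequality gives
$$\Pr[G^c]=O_d(4^L/n)=O_d(N^{-1/2}).$$
Let $G_i\supseteq G$ be the same event with $T_i$ omitted from the counts.

Stop at the split that makes item $i$ deep, if there is one. Condition on the history and on all $W_j$ with $j\ne i$. This determines whether $G_i$ holds, and leaves $W_i$ uniform on $Q_i$. Hence $T_i$ has density at most $2^L$, supported on an interval of length $2\cdot2^{-L}$.

On $G_i$, at most $16n2^{-L}$ other sampled items lie within $\delta$ of that interval. Each collides with $i$ with probability at most $2\delta2^L$. The conditional probability that $i$ collides with some sampled item is thus at most $32n\delta$. Summing over $i$ and using (3),
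$$\Pr[G\text{ holds and some deep item collides with a sampled item}]=O_d(\delta N^2/\log N).$$

**The remaining collisions.** Consider a HIT with two sampled candidates, neither of which is deep when the HIT is issued. Given the history, they collide with probability at most $2\delta2^L$. Over all HITs this contributes at most $2\delta N^{5/4}$.

A collision with $x$ or $y$ requires $|T_i|\le\delta$ for some sampled item, which has probability at most $2\delta n$. Both terms are $O_d(\delta N^2/\log N)$. □

### Proof of Proposition 4

*Proof.* All implied constants here depend only on $d$. Fix $a$ in the unit ball $A$, and fix $\bar a'$ with $\|\bar a'\|\le1$. Let $a'=(s,\bar a')$ vary over $s\in[-2,2]$. After division by $2D$, the differences of squared distances from the two anchors are
$$h_0(s)=\tau(a')-\tau(a),\qquad h_1(s)=h_0(s)-\langle a'-a,\theta\rangle .$$
The pair is inverted exactly when these have opposite signs.

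Both functions have derivative $1+O(\eta)$. Since $h_0(a_1)=O(1/D)$, the function $h_0$ vanishes at some $s_0=a_1+O(1/D)$. There,
$$h_1(s_0)=-\langle\bar a'-\bar a,\bar\theta\rangle+O(\eta\|\theta\|).$$
The inverted values of $s$ therefore form an interval $J$ with endpoint $s_0$ and length
$$|J|=|\langle\bar a'-\bar a,\bar\theta\rangle|+O(\eta\|\theta\|)=O(\|\theta\|).$$
On $J$ we have $s=a_1+O(\eta)$ and $\tau(a')=\tau(a)+O(\|\theta\|)$.

The required probability is $|A|^{-2}$ times the integral of
$$\big|\{s\in J:\ (s,\bar a')\in A,\ \tau(s,\bar a')\in I\}\big|$$
over $\bar a'$ and over those $a\in A$ with $\tau(a)\in I$. This set of $a$ has volume $O(|I|)$. We make three changes to the integral.

1. We drop the condition $\tau(s,\bar a')\in I$. It matters only if $\tau(a)$ is within $O(\|\theta\|)$ of an endpoint of $I$. Such $a$ have volume $O(\eta|I|)$.
2. We replace $(s,\bar a')\in A$ by $(a_1,\bar a')\in A$. This matters only if $\|\bar a'\|^2=1-a_1^2+O(\eta)$. For each $a$, such $\bar a'$ have measure $O(\sqrt\eta)$.
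3. We replace $\tau(a)\in I$ by $a_1\in I$. This changes the set of $a$ by volume $O(1/D)=O(\eta|I|)$.

The integrand is $O(\|\theta\|)$, so the total error, including that in $|J|$, is $O(\sqrt\eta\|\theta\||I|)$. What remains is the integral of $|\langle\bar a'-\bar a,\bar\theta\rangle|$ over $a_1\in I\cap[-1,1]$, with $\bar a,\bar a'$ in the $(d-1)$-dimensional ball of radius $\sqrt{1-a_1^2}$. By rotation and scaling, the inner integral is a positive constant times $\|\bar\theta\|(1-a_1^2)^{d-1/2}$. □

### Proof of Proposition 5

*Proof.* Choose $\eta$ so that $\sqrt\eta$ is a sufficiently small multiple of $\varepsilon$, depending on $d$.

**Preparation.** Take a small ball at $x$ with radius in $[\rho_0,\eta/\Lambda^2]$. If it contains $y$, output $0$, which is correct to within $O_d(\eta)$. Otherwise $D\ge\rho_0$.

Next take small balls $A$ at $x$ and $B$ at $y$ with radii $r,r'\in[\rho_1,\eta\rho_0]$, and estimate their masses within a factor $1\pm\eta$. Here $\rho_0,\rho_1$ are positive constants. These steps use $O(1)$ HITs and all succeed with probability at least $0.95$. We condition on their success. By (2), it suffices to estimate $r'/r$ within a factor $1+O_d(\sqrt\eta)$.

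The density $p$ conditioned on $A$, or on $B$, is within a factor $1+O_d(\eta)$ of uniform. Also $\max(r,r')/D\le\eta$. For $b$ uniform in $B$ we have $\|\theta\|\le r'/D$, and $\mathrm E\|\bar\theta\|$ is $r'/D$ times a positive constant depending only on $d$.

**The non-adaptive estimator.** A *trial* draws three fresh items $a,a',b$. It is *positive* if $a,a'\in A$, $b\in B$, and $b$ inverts $a,a'$. It takes $O(1)$ HITs, which can be fixed in advance. Proposition 4 with $I=[-2,2]$ shows that a trial is positive with probability
$$\pi_x=(1+O_d(\sqrt\eta))\,\kappa_1\,p(A)^2p(B)\,r'/D,$$
where $\kappa_1>0$ depends only on $d$. Exchanging the roles of $x$ and $y$ gives $\pi_y$, and
$$\frac{r'}r=(1+O_d(\sqrt\eta))\,\frac{\pi_x\,p(B)}{\pi_y\,p(A)}.\tag4$$
Both probabilities are at least $c/D\ge c/\Delta$. By Chebyshev's inequality, $C\Delta$ trials estimate each within a factor $1\pm\eta$, with probability $0.99$. This proves the non-adaptive bound.

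**Disposing of small distances.** The adaptive estimator first runs $\lceil\sqrt\Delta\rceil$ trials of each kind. If both counts reach $\Delta^{1/8}$, it uses them in (4) and stops.

With probability $1-o(1)$, a count with mean below $\Delta^{1/10}$ stays below $\Delta^{1/8}$, by Markov's inequality. A count with larger mean is within a factor $1+o(1)$ of its mean with probability $1-o(1)$, by Chebyshev's inequality. So the probability of stopping with a wrong answer is $o(1)$. If $D\le\Delta^{1/3}$, both means are at least $c\Delta^{1/6}$, and the estimator stops with probability $1-o(1)$. It remains to analyse the shell procedure for $\Delta^{1/3}<D\le\Delta$.

**Choosing the shell.** We sample from $A$ and $B$ by rejection, at an expected cost of $O(1)$ HITs per item. Draw $M=\lceil\Delta^{1/4}\rceil$ items from $A$. Sort by distance from $y$ those that are farther from $y$ than $x$ is, and let $x'$ be the $\lceil fM\rceil$-th of them.

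With probability $1-o(1)$, the empirical distribution function of $\tau$ has uniform error $o(f)$ (Dvoretzky, Kiefer, and Wolfowitz 1956). Then $x'$ exists and the shell has conditional mass $(1+o(1))f$. Condition on this.

The shell corresponds to $I=[0,w]$, where $w=\tau(x')$. The density of $\tau$ is bounded above, and is bounded below on $[0,\frac12]$, so $w$ is of order $f$. For large $\Delta$ we thus have $w\le\eta$ and $\max(r,r')/D\le\eta w$. It follows that the conditional mass of the shell is $(1+O_d(\eta))w$ times a constant depending only on $d$.

**Counting inversions.** Let $Y$ be the count obtained in Step 3 of the shell procedure. Proposition 4 gives
$$\mu:=\mathrm EY=(1+O_d(\sqrt\eta))\,\kappa_2\binom n2f\,\frac{r'}D,$$
where $\kappa_2>0$ depends only on $d$. In particular, $\mu$ is of order $n^2f/D\ge1$.

An inversion requires $|\tau(a)-\tau(a')|\le2\|\theta\|=O(1/D)$. Given $b$, a fixed pair is therefore counted with probability $O(f/D)$. Two pairs sharing one item are both counted with probability $O(f/D^2)$, and disjoint pairs are independent. Since $nf\ge1$,
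$$\mathrm EY^2=O\!\left(\frac{n^4f^2}{D^2}+\frac{n^3f}{D^2}+\frac{n^2f}D\right)=O(\mu^2).$$
Averaging constantly many independent repetitions of Steps 2 and 3 thus estimates $\mu$ within a factor $1\pm\eta$, with probability $0.99$. The same procedure with $x$ and $y$ exchanged measures $r/D$ with the same constant $\kappa_2$. The ratio of the two averages estimates $r'/r$ as required.

**Cost.** The expected number of HITs is $O(\sqrt\Delta+M\log M+n+nf\log n)=O(n)$. Aborting after $Cn$ HITs adds at most $0.01$ to the failure probability, which remains below $1/3$. □

### Proof of Proposition 6

*Proof.* The *radius* of an item is its distance from the centre of its component, divided by that component's $\sigma$. Let $m(s)=\lceil e^{s^2/2}\rceil$. Fix a large integer $K$, depending on $d$ and $\varepsilon$, and put $R=\Delta/4+2K$.

By (1), a set of $O(m(s))$ items has all radii at most $s+1$ with probability $1-o(1)$, as $s\to\infty$. We also use the elementary bounds
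$$\Pr[\|Z-z\|\le1]\ge ce^{-(\|z\|+1)^2/2},\qquad \Pr[\langle Z,e_1\rangle>t]\ge ce^{-(t+1)^2/2}\quad(t\ge0).\tag5$$

**Labels.** Draw $6m(R)$ items, and show each together with $x$ and $y$. Assign it to component 1 if $y$ is the outlier, and to component 2 otherwise.

With probability $1-o(1)$ all radii are at most $R+1$. Since $D\ge\frac34\Delta\max(\sigma_1,\sigma_2)$, every item is then within less than $D/2$ of its own centre, and all labels are correct. We may therefore analyse the procedure with the true labels. With probability $1-o(1)$ each component supplies $2m(R)$ items, which we divide into $m(R)$ *probes* and $m(R)$ *witnesses*.

**Isolating extreme items.** Let $s=\Delta/4+O(1)$ with $s\le R$, and consider component $i$, with centre $z$. Take its first $m(s)$ probes. Test each probe $u$ against the first $m(s/2-3)$ witnesses $w$ in turn, and discard it as soon as $(z,w)$ covers it. Let $F_i(s)$ be the set of survivors.

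Use standardised coordinates for this component, and let $e$ be the unit vector from $x$ towards $y$. We claim the following.

(i) With probability $1-o(1)$, every survivor has radius at most $s+1$. This follows from (1).

(ii) With probability $1-o(1)$, there are survivors within distance $1$ of each of the points $\pm(s-2)e$.

By (5), each of these two unit balls contains at least $ce^s$ probes in expectation, so both are occupied with probability $1-o(1)$. Such a probe has $\|u\|\ge s-3$. With probability $1-o(1)$, all witnesses used have $\|w\|\le s/2-2$. Then both $\|u\|$ and $\|u-w\|$ exceed $\|w\|$, so $u$ is the outlier in every test and survives.

(iii) The expected number of HITs is $O(m(s))$, and $\mathrm E|F_i(s)|=e^{O(\Delta)}$.

A witness that is closer to $u$ than to the centre discards $u$. By (5), this has probability at least $c\exp(-(\|u\|/2+1)^2/2)$. The reciprocal of this quantity has finite expectation for standard normal $u$, which gives the first claim. The same bound shows that a probe of radius at most $s-10$ survives with probability at most $\exp(-ce^{s/2})$, so these probes contribute $o(1)$ survivors. By (1), the expected number of the other probes is $e^{O(\Delta)}$.

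We use only constantly many values of $s$, so (i) and (ii) hold for all of them simultaneously with probability $1-o(1)$.

**Locating the boundary.** Let $\{i,j\}=\{1,2\}$ and $t=\Delta/4-3K$. For each $\alpha\in\{0,\dots,2K\}$, put $s=\Delta/4+\alpha$, and ask about all triples with two items from $F_i(s)$ and one from $F_j(t)$.

By (i), no triple is anomalous if $3\sigma_i(s+1)+\sigma_j(t+1)<D$. By (ii), there are two survivors of component $i$ at distance at least $2\sigma_i(s-3)$ from each other, one of which is within $D-\sigma_i(s-3)-\sigma_j(t-3)$ of a survivor of component $j$. So some triple is anomalous if $3\sigma_i(s-3)+\sigma_j(t-3)>D$.

Let $\hat\alpha_i$ be the least $\alpha$ that produces an anomaly, or $2K$ if there is none. Define $\alpha_i$ by
$$3\sigma_i(\Delta/4+\alpha_i)+\sigma_jt=D.$$
Since $\sigma_j/\sigma_i\le2$, the two conditions above give $|\hat\alpha_i-\min(\alpha_i,2K)|\le6$. By the definition of $\mathcal G_\Delta$,
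$$\alpha_i=K\sigma_j/\sigma_i\ \text{ if }\sigma_i\ge\sigma_j,\qquad \alpha_i\ge K\ \text{ if }\sigma_i\le\sigma_j .$$

**The estimate.** Choose the $i$ with the smaller $\hat\alpha_i$, and estimate $\sigma_j/\sigma_i$ by $\hat\alpha_i/K$. If $\sigma_i\ge\sigma_j$, the error is at most $6/K$. Otherwise
$$K-6\le\hat\alpha_i\le\hat\alpha_j\le K\sigma_i/\sigma_j+6\le K+6,$$
so the estimate and the true ratio are both $1+O_d(1/K)$. As $p(x)/p(y)=(1+o(1))(\sigma_2/\sigma_1)^d$, a sufficiently large $K$ gives accuracy $\varepsilon$.

By (iii) and Markov's inequality, with probability at least $0.99$ the whole procedure uses
$$O(m(R))+e^{O(\Delta)}=\exp(\Delta^2/32+O(\Delta))$$
HITs. We abort if it exceeds this budget. The total failure probability is below $1/3$. □
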